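# Measuring the MCRB Bias Term Online in MIMO Radar with Single-Bounce Multipath

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automotive radars often estimate the direction of arrival (DOA) as if there were no multipath. The resulting error is described by the misspecified Cramér–Rao bound (MCRB), whose error floor is a squared bias. This term depends on the true scene and has been treated as an offline quantity. We ask whether the radar can measure it from the echo itself. We consider one target, linear transmit and receive arrays with a common center, white Gaussian noise of known variance, and any number of unknown single-bounce reflectors.

First, an asymptotically sharp inequality bounds the bias, up to grating lobes, by the residual of the multipath-free fit. Second, suppose that the target and a nondegenerate beamformer peak lie in a known, sufficiently short gate. If the arrays share two antenna positions, the squared bias can be estimated at the optimal rate $\mathrm{SNR}^{-1/2}$, even where the DOA is not identifiable. If they share fewer and have unequal root-mean-square (RMS) apertures, it is not identifiable. Third, we construct DOA confidence sets with exact coverage in every such scene. We find the least possible expected length on a multipath-free echo at high SNR, including its constant. It has order $\mathrm{SNR}^{-1/4}$ and is governed by the product of the two apertures. We also examine the effect of double bounces.

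## I. Introduction

A vehicle needs to know how far each radar measurement can be trusted. Near roads and guardrails, indirect echoes enter the range-Doppler cell of the target and bias its DOA estimate. Error bars computed from the Cramér–Rao bound (CRB) shrink as the signal-to-noise ratio (SNR) grows, while this bias remains.

Levy-Israel, Bilik, and Tabrikian [1] studied the effect for multiple-input multiple-output (MIMO) radar. Their model contains the direct path and the two paths that meet a reflector once. They describe the error of the misspecified maximum-likelihood (MML) estimator by an MCRB with a variance term and a bias term. Since the bound depends on the true scene, they conclude that it cannot be used during operation [1, Sec. V].

Other work does not remove this obstacle. White's sandwich estimator [2] measures the spread about the pseudo-true parameter, and the recent reformulation of the MCRB in [3] concerns the same spread. The bilateral error bound of [4] requires the true distribution. On the radar side, Zheng *et al.* [5] detect first-order multipath by fitting its individual paths, and derive the exact law of their test when the angles are given. It is also known that multipath depends on the physical arrays and not just on the virtual array [6], [7]. To our knowledge, none of these works gives a guarantee on the DOA bias that is computed from the data and holds for unknown reflectors.

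In a general misspecified problem no such guarantee exists. To first order, the bias comes from the part of the model error that is tangent to the assumed model, whereas the residual shows the normal part. In this work, we show that single-bounce propagation ties the two parts together. The main contributions, all for a single target in the model of Section II, are as follows.

1. We prove an asymptotically sharp inequality between the bias and the minimal Kullback–Leibler divergence (KLD) (Theorem 1).
2. For gated scenes with a nondegenerate peak, we show that two shared antenna positions make the bias term estimable at the parametric rate. A converse holds for unequal apertures (Theorem 2).
3. We give exact confidence sets and the sharp high-SNR constant for their length on a multipath-free echo (Theorem 3). Under a spacing condition, the sets always lie within two short intervals (Theorem 4).

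The procedures use one-dimensional searches and never estimate a reflector.

We borrow several statistical ideas. The confidence sets combine Tukey's test for non-additivity [8] with the inversion of a residual test, as in Anderson and Rubin [9]. The lower bound on length follows Pratt [10]. Fourth-root rates and sign ambiguities are familiar in models with singular information [11].

Boldface letters denote vectors and matrices. The superscripts $*$, $T$, and $H$ denote conjugation, transposition, and conjugate transposition. We write $\langle\mathbf Y,\mathbf Z\rangle=\mathrm{tr}(\mathbf Y^H\mathbf Z)$, with norm $\|\cdot\|$. The length (Lebesgue measure) of a set is $|\cdot|$, $\Phi$ is the standard normal distribution function, and $\operatorname{sinc}x=\sin x/x$. Positive constants $c,C$ depend only on the arrays and the angular intervals.

Section II states the model, and Section III derives the main results. Section IV applies them to array design and to the road scenario. Sections V and VI contain the discussion and conclusions. The longer proofs are in the appendices.

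## II. Problem Formulation

The receive antennas occupy distinct positions $x_1,\dots,x_{M_r}$, and the transmit antennas distinct positions $y_1,\dots,y_{M_t}$, measured in half wavelengths. We assume $M_r,M_t\ge2$ and, as in [1], a common center: $\sum x_m=\sum y_n=0$. Directions are electrical angles, that is, $\pi$ times the sine of the physical angle. Let

$$[\mathbf a_r(\theta)]_m=\frac{e^{jx_m\theta}}{\sqrt{M_r}},\qquad [\mathbf a_t(\theta)]_n=\frac{e^{jy_n\theta}}{\sqrt{M_t}},$$

$$\mathbf A(\theta)=\mathbf a_r(\theta)\mathbf a_t^T(\theta),\qquad \bar{\mathbf A}(\theta,\psi)=\mathbf a_r(\psi)\mathbf a_t^T(\theta)+\mathbf a_r(\theta)\mathbf a_t^T(\psi).$$

The RMS apertures are $\sigma_r=\|\dot{\mathbf a}_r\|$ and $\sigma_t=\|\dot{\mathbf a}_t\|$, and $\sigma^2=\|\dot{\mathbf A}\|^2=\sigma_r^2+\sigma_t^2$.

After matched filtering and scaling, the range-Doppler cell of the target contains

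$$\mathbf X=\boldsymbol\mu+\mathbf W,\qquad \boldsymbol\mu=\alpha_d\mathbf A(\theta)+\sum_{l=1}^L\alpha_l\bar{\mathbf A}(\theta,\psi_l),\tag{1}$$

where $\mathbf W$ has independent $\mathcal{CN}(0,1)$ entries. A *scene* is any choice of $\theta$, $L\ge0$, reflector directions, and complex coefficients. The model of [1] has $L=1$. The integrated SNR is $S=\|\boldsymbol\mu\|^2$, assumed positive whenever we divide by it. Without multipath, the CRB is $1/(2S\sigma^2)$.

Entrywise,

$$\mu_{mn}=A_{mn}(\theta)\big(\alpha_d+H(x_m)+H(y_n)\big),\qquad H(x)=\sum_l\alpha_le^{jx(\psi_l-\theta)}.\tag{2}$$

With at most $M_r+M_t$ reflectors, $H$ can take arbitrary values at the distinct antenna positions. Indeed, equally and closely spaced $\psi_l$ give an invertible Vandermonde system.

Define the receive pattern $f_r(b)=M_r^{-1}\sum_m e^{jx_mb}$, and define $s_r\ge0$ by

$$s_r^2(b)=1-|f_r(b)|^2=\frac{2}{M_r^2}\sum_{m,m'}\sin^2\frac{(x_m-x_{m'})b}{2}.\tag{3}$$

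Define $f_t,s_t$ likewise, and put $d=s_rs_t$. The target lies in a compact interval $\Theta$ on which the virtual array is unambiguous: $|f_r(b)f_t(b)|<1$ for $0<|b|\le|\Theta|$. By Taylor expansion and compactness,

$$1-|f_r(b)f_t(b)|^2\ge cb^2,\qquad |b|\le|\Theta|.\tag{4}$$

Either array alone may have grating lobes.

Let $F_{\mathbf Y}(u)=|\langle\mathbf A(u),\mathbf Y\rangle|^2$. The MML estimate $\hat\theta_A$ maximizes $F_{\mathbf X}$ over $\Theta$. The pseudo-true DOA $\theta_A$ minimizes the KLD to the multipath-free model, and hence maximizes $F_{\boldsymbol\mu}$. The bias term of the MCRB, the minimal KLD, and the relative KLD are

$$B=(\theta-\theta_A)^2,\qquad D=\min_{\alpha,u}\|\boldsymbol\mu-\alpha\mathbf A(u)\|^2=S-F_{\boldsymbol\mu}(\theta_A),\qquad \kappa=D/S.$$

The variance term, evaluated at the pseudo-true parameter as in [2], [3], depends only on $\boldsymbol\mu$. So does $D$, and the norm of the MML residual is within $\|\mathbf W\|$ of $\sqrt D$. The difficulty lies in $B$, which involves the true $\theta$.

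## III. Derivation of the Online Bounds

Let $\mathbf P_r(u)=\mathbf I-\mathbf a_r(u)\mathbf a_r^H(u)$, and define $\mathbf P_t(u)$ likewise. The orthogonal projection

$$Q_u\mathbf Y=\mathbf P_r(u)\mathbf Y\mathbf P_t^T(u)$$

nulls direction $u$ on both transmit and receive. Every path in (1) departs or arrives along $\theta$. Therefore

$$Q_\theta\boldsymbol\mu=\mathbf 0,\qquad\text{while}\qquad \|Q_\theta\mathbf A(u)\|=d(\theta-u).\tag{5}$$

### A. Relation Between the Bias and the KLD

Let $\ell$ be the larger of the two physical array lengths.

**Theorem 1.** *Every scene satisfies $d^2(\theta-\theta_A)\le\kappa$. In particular, if $|\theta-\theta_A|<2\pi/\ell$, then*

$$B\operatorname{sinc}^2\!\big(\ell\sqrt B/2\big)\le\frac{\sqrt\kappa}{\sigma_r\sigma_t}.\tag{6}$$

*Already for $L=1$ and $\psi_1\in\Theta$, this is sharp in two ways.*

*(a) If $\alpha_1=-\alpha_d$ and $\theta\to\psi_1$, then $\sigma_r\sigma_tB/\sqrt\kappa\to1$.*

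*(b) If $\psi_1\ne\theta$ and $d(\psi_1-\theta)=0$, then some coefficients with $|\alpha_1|=|\alpha_d|$ give $\kappa=0$ and $\theta_A=\psi_1$.*

*Proof.* The projection of $\mathbf A(\theta_A)$ onto $\mathbb C\boldsymbol\mu$ has norm at most one and lies at distance $\sqrt\kappa$ from $\mathbf A(\theta_A)$. Applying $Q_\theta$ gives, for any nonzero matrix $\boldsymbol\mu$,

$$d(\theta-\theta_A)\le\sqrt\kappa+\|Q_\theta\boldsymbol\mu\|/\sqrt S.\tag{7}$$

The last term vanishes by (5). By (3), $s_r(b)\ge\sigma_r|b|\operatorname{sinc}(\ell b/2)$ for $|b|\le2\pi/\ell$, and similarly for $s_t$. This proves (6).

For (a), put $\psi=\psi_1$, $v=\psi-\theta$, and $\mathbf E=(\mathbf a_r(\psi)-\mathbf a_r(\theta))(\mathbf a_t(\psi)-\mathbf a_t(\theta))^T$. Then

$$\bar{\mathbf A}(\theta,\psi)-\mathbf A(\theta)=\mathbf A(\psi)-\mathbf E,\qquad\|\mathbf E\|\le\sigma_r\sigma_tv^2.\tag{8}$$

For this echo, $S\to1$ and $\sqrt D\le\|\mathbf E\|$. Thus $\mathbf A(\psi)$ is within $2\|\mathbf E\|$ of $\mathbb C\mathbf A(\theta_A)$, and (4) gives $\theta_A=\psi+O(v^2)$. Hence $B\sim v^2$ and $\sqrt\kappa\le(1+o(1))\sigma_r\sigma_tB$. The reverse inequality follows from (6).

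For (b), suppose by symmetry that $s_t(v)=0$. Then $\mathbf a_t(\theta)=\omega\mathbf a_t(\psi)$ with $|\omega|=1$, and $\bar{\mathbf A}(\theta,\psi)-\omega^*\mathbf A(\theta)=\omega\mathbf A(\psi)$. ∎

Within the main lobe, a good fit therefore certifies a small bias, however many reflectors there are and however strong they are.

### B. Estimation of the Bias Term

The MCRB presupposes a unique, nondegenerate pseudo-true parameter. To quantify this, call a scene *$\gamma$-regular*, for $\gamma>0$, if

$$F_{\boldsymbol\mu}(\theta_A)-F_{\boldsymbol\mu}(u)\ge\gamma S(u-\theta_A)^2\qquad\text{for all }u\in\Theta.\tag{9}$$

Fix a gate $J$, a compact interval of positive length whose concentric threefold enlargement lies in $\Theta$. Let $\mathcal S(J,\gamma)$ be the class of $\gamma$-regular scenes with $\theta,\theta_A\in J$. Define

$$\tilde\theta\in\arg\min_{u\in J}\|Q_u\mathbf X\|,\qquad\hat B=(\tilde\theta-\hat\theta_A)^2.$$

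**Theorem 2.** *(a) Suppose the arrays share two positions at distance $\Delta<2\pi/|J|$. Then, for every scene in $\mathcal S(J,\gamma)$ and every noise realization,*

$$|\hat B-B|\le\frac{C\|\mathbf W\|}{\gamma\sqrt S}.$$

*(b) For any arrays, sufficiently small $\gamma$, and large $S$, every estimator of $B$ has mean absolute error at least $c/\sqrt S$ in some scene of $\mathcal S(J,\gamma)$ with SNR $S$.*

*(c) Suppose the arrays share at most one position and $\sigma_r\ne\sigma_t$. For sufficiently small $\gamma$, the class $\mathcal S(J,\gamma)$ contains two scenes with the same $\boldsymbol\mu$ and different $B$.*

The proof is in Appendix A. Part (a) holds even though $\theta$ is not identifiable: $\bar{\mathbf A}(\theta_1,\theta_2)$ is an echo of a target at $\theta_1$ and also of a target at $\theta_2$. The estimate $\tilde\theta$ may select the wrong one. However, reciprocity at the shared antennas forces competing directions to be nearly equidistant from $\theta_A$, so either choice gives nearly the same $B$.

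### C. Optimal Confidence Sets

By (2), dividing $\boldsymbol\mu$ entrywise by $\mathbf A(\theta)$ leaves a row effect plus a column effect. A candidate direction $u$ can therefore be checked by a test for additivity. With all steering vectors and projections evaluated at $u$, let

$$g=\mathbf a_r^H\mathbf X\mathbf a_t^*,\qquad\mathbf c=\mathbf P_r\mathbf X\mathbf a_t^*,\qquad\mathbf r=\mathbf P_t\mathbf X^T\mathbf a_r^*,$$

$$\mathbf U=\frac{\mathbf c\mathbf r^T/g}{\|\mathbf c\mathbf r^T/g\|},\qquad T(u)=\sqrt2\,\mathrm{Re}\langle\mathbf U,Q_u\mathbf X\rangle.$$

Set $T=0$ when $\mathbf U$ is undefined. This is a complex, one-sided form of Tukey's statistic [8].

Fix $\epsilon\in(0,1)$ and $z=\Phi^{-1}(1-\epsilon)$. Let $\boldsymbol\xi$ be standard normal in $\mathbb R^{2(M_r-1)(M_t-1)}$. Choose $q$ with $\Pr(\|\boldsymbol\xi\|\le q)>1-\epsilon$, and define $z_q$ by

$$\Pr(\xi_1\le z_q,\ \|\boldsymbol\xi\|\le q)=1-\epsilon.$$

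Then $z_q\to z$ as $q\to\infty$. The proposed set is

$$\mathcal C_q=\{u\in\Theta:\ T(u)\le z_q,\ \sqrt2\|Q_u\mathbf X\|\le q\}.$$

Finally, put

$$\tau=(2S\sigma_r^2\sigma_t^2)^{-1/4},\qquad K(z)=\int_{\mathbb R}\Phi(z-t^2)\,dt.$$

**Theorem 3.** *(a) In every scene and at every SNR, $\Pr(\theta\in\mathcal C_q)=1-\epsilon$.*

*(b) Let $\mathcal C$ be any jointly measurable confidence set with coverage at least $1-\epsilon$ in all scenes with $L=1$ and $\alpha_1=-\alpha_d$. In a multipath-free scene,*

$$\mathbb E|\mathcal C|\ge\int_\Theta\Phi\big(z-(u-\theta)^2/\tau^2\big)\,du.\tag{10}$$

*(c) In a multipath-free scene with $\theta$ interior to $\Theta$,*

$$\limsup_{S\to\infty}\ \mathbb E|\mathcal C_q|/\tau\le K(z_q).$$

*Consequently, among sets with coverage at least $1-\epsilon$ in every scene, the least expected length in such a multipath-free scene is*

$$(1+o(1))\,\frac{K(z)}{(2S)^{1/4}\sqrt{\sigma_r\sigma_t}}.\tag{11}$$

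The proof is in Appendix B. The lower bound needs only one reflector, so protection against arbitrarily many has no further cost at leading order. The next result, proved in Appendix C, describes the sets when multipath may be present.

**Theorem 4.** *Let $J\subseteq\Theta$ be any compact interval. Suppose each array contains three equally spaced elements with spacing less than $2\pi/|J|$.*

*(a) For every $\mathbf X\ne\mathbf 0$, the set $\mathcal C_q\cap J$ is covered by two intervals of length $C\sqrt{q/\|\mathbf X\|}$.*

*(b) Fix a scene with $L=1$, $\alpha_1\ne0$, and distinct $\theta,\psi_1\in J$. If its coefficients are scaled so that $S\to\infty$, then $\mathbb E|\mathcal C_q\cap J|=O(S^{-1/2})$.*

Under this spacing condition, the data always leave at most two candidate directions in $J$, each located to order $S^{-1/4}$. A reflector that is actually present improves the order to $S^{-1/2}$.

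## IV. Evaluation of the Bounds

### A. Array Configuration

The CRB depends on $\sigma_r^2+\sigma_t^2$, which is determined by the virtual array. The length (11) depends on $\sigma_r\sigma_t$, which is not.

Call a pair of arrays a *split* if, after translation, the sums $x_m+y_n$ are exactly $0,\dots,N-1$, where $N=M_rM_t$. All splits have the same CRB and virtual beampattern. Let $p(M)$ be the least prime factor of $M$.

**Proposition 1.** *Over all splits with given $M_r,M_t$, the maximum of $144\sigma_r^2\sigma_t^2$ is $V(N^2-1-V)$, where*

$$V=\max_{(M,M')\in\{(M_r,M_t),(M_t,M_r)\}}\Big(\frac{M'}{p(M')}\Big)^2(M^2-1).$$

*For the maximizing pair and $k=M'/p(M')$, it is attained by the arrays*

$$k\{0,\dots,M-1\}\qquad\text{and}\qquad\{0,\dots,k-1\}+kM\{0,\dots,p(M')-1\}.$$

The proof is in Appendix D. Subarrayed layouts have previously been proposed to reduce the size of the radar [12].

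For even $M_r=M_t=M$ and fixed $S$, expression (11) scales as $M^{-2}$ with the optimal split. It scales as $M^{-3/2}$ with the conventional split into a dense receive array and a sparse transmit array.

Table I evaluates the leading term of (11), using $K(z)\approx2.415$ for $\epsilon=0.05$. These are formula values, not simulations. The first three array sizes are those of [1].

**Table I.** Total length of a 95% set at broadside for $S=30$ dB.

| $M_t\times M_r$ | CRB interval (ignores multipath) | Conventional split | Optimal split |
|---|---|---|---|
| $3\times4$ | 0.46° | 3.45° | 2.96° |
| $3\times8$ | 0.23° | 1.70° | 1.48° |
| $3\times16$ | 0.12° | 0.85° | 0.74° |
| $12\times16$ | 0.029° | 0.41° | 0.18° |

A split cannot share two positions, since that would repeat a virtual element. Appendix D also shows that $\sigma_r\ne\sigma_t$ in every split. Hence Theorem 2(c) applies to all splits, and measuring $B$ under unrestricted single-bounce multipath calls for a different layout. For example, receivers at $\pm\frac12,\pm\frac32$ and transmitters at $\pm\frac32,\pm\frac92$ share two positions and fill a 13-element virtual array.

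### B. Automotive Scenario

In the road scenario of [1], the reflection coefficient tends to $-1$ and the angular separation tends to zero as the range grows. These are the coefficient and the limit that make Theorems 1(a) and 3(b) sharp.

The $3\times4$ array of [1] also has a transmit grating lobe at 30°. By the proof of Theorem 1(b), a broadside target with a reflector at 30° and $\alpha_1=-\alpha_d$ produces exactly the echo of a lone target at 30°.

For reflectors this strong, the path that bounces on both legs may matter. To include it, let $\mathbf v_r=\sum_l\rho_l\mathbf a_r(\psi_l)$ and $\mathbf v_t=\sum_l\rho_l\mathbf a_t(\psi_l)$, and replace the echo in (1) by

$$\boldsymbol\mu=\alpha_d\big(\mathbf A(\theta)+\mathbf v_r\mathbf a_t^T(\theta)+\mathbf a_r(\theta)\mathbf v_t^T+\eta\,\mathbf v_r\mathbf v_t^T\big)\ne\mathbf 0.$$

The value $\eta=0$ gives (1). The value $\eta=1$ describes an isotropic scatterer with all paths fully coherent in one cell.

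**Proposition 2.** *(a) If $\eta\ne1$, then for any $L$,*

$$d(\theta-\theta_A)\le\sqrt\kappa\,\Big(1+\frac{|\eta|\sqrt S}{|1-\eta|\,|\alpha_d|}\Big).$$

*(b) Suppose $\eta=1$, $L=1$, $|\rho_1|\le1$, and the receive array contains three equally spaced elements with spacing $\Delta$. Then $\sin^2(\Delta(\theta-\theta_A)/2)\le C\sqrt\kappa$.*

*(c) If $\eta=1$ and $L$ is unrestricted, every $\theta_A\in\Theta$ can occur with $\kappa=0$.*

The proof is in Appendix E. The local law $B=O(\sqrt\kappa)$ thus survives the double bounce from one passive road surface, but fails for an isotropic target among many reflectors.

## V. Discussion

It is true that $B$ depends on the unknown scene. Theorem 2 shows that this need not prevent its measurement, because scenes that produce the same echo can be forced to have the same $B$. The computation is also modest, since

$$\|Q_u\mathbf X\|^2=\|\mathbf X\|^2-\|\mathbf a_r^H\mathbf X\|^2-\|\mathbf X\mathbf a_t^*\|^2+|\mathbf a_r^H\mathbf X\mathbf a_t^*|^2$$

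involves only the receive, transmit, and virtual beamformer spectra.

The guarantees assume one point target in the cell and calibrated arrays. Theorems 1–4 also assume the single-bounce model, and Proposition 2(c) shows that some restriction on propagation is necessary. Proposition 2 extends the bias inequality only, not the exact coverage. We have not optimized the constants $C$. We have also not settled whether $B$ is estimable when $\sigma_r=\sigma_t$ and fewer than two positions are shared.

## VI. Conclusion

Under single-bounce multipath, the residual of the MML fit bounds its bias up to grating lobes. For regular gated scenes, two shared antenna positions allow the bias term of the MCRB to be measured at the parametric rate. Exact confidence sets exist for any number of reflectors, and their optimal length on a multipath-free echo is given by (11). Extensions to several targets and to planar arrays are natural next steps.

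## Appendix A: Proof of Theorem 2

Differentiating $F_{\mathbf Y}-F_{\mathbf Z}$ and using $\|\dot{\mathbf A}\|=\sigma$ gives

$$|(F_{\mathbf Y}-F_{\mathbf Z})(u)-(F_{\mathbf Y}-F_{\mathbf Z})(u')|\le2\sigma(\|\mathbf Y\|+\|\mathbf Z\|)\,\|\mathbf Y-\mathbf Z\|\,|u-u'|.\tag{12}$$

**Lemma 1.** *Let $s_r,s_t>0$ at $h=u-\theta$, and let $\mathcal N=\mathrm{span}\{\mathbf a_r(\theta)\mathbf a_t^T(u),\ \mathbf a_r(u)\mathbf a_t^T(\theta)\}$. If $Q_\theta\mathbf Y=\mathbf 0$, then*

$$\|Q_u\mathbf Y\|\ge\min\{s_r(h),s_t(h)\}\operatorname{dist}(\mathbf Y,\mathcal N).$$

*Proof.* Put $\mathbf a=\mathbf a_r(\theta)$ and write $\mathbf a_r(u)=f_r\mathbf a+s_r\mathbf e$, where $\mathbf e\perp\mathbf a$ is a unit vector. The unit vector $\mathbf n=s_r\mathbf a-f_r^*\mathbf e$ is orthogonal to $\mathbf a_r(u)$. Use primes for the transmit counterparts. The kernel of $Q_\theta$ is the orthogonal sum of

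$$\mathrm{span}\{\mathbf a\mathbf a'^T,\mathbf e\mathbf a'^T,\mathbf a\mathbf e'^T\},\qquad\{\mathbf p\mathbf a'^T:\mathbf p\perp\mathbf a,\mathbf e\},\qquad\{\mathbf a\mathbf p'^T:\mathbf p'\perp\mathbf a',\mathbf e'\}.$$

Their images under $Q_u$ are mutually orthogonal. On the second and third spaces, $Q_u$ multiplies norms by $s_t$ and $s_r$, respectively.

On the first space, $\|Q_u\mathbf Y\|=|\langle\mathbf n\mathbf n'^T,\mathbf Y\rangle|$. This functional has norm $\sqrt{1-|f_rf_t|^2}\ge s_r$ there. Its kernel is two-dimensional and contains $\mathcal N$, so it equals $\mathcal N$. Adding the three squared norms proves the lemma. ∎

*Proof of (a).* Put $w=\|\mathbf W\|$. Condition (9) forces $\gamma\le4/|\Theta|^2$. Since $|\hat B-B|\le|\Theta|^2$, we may assume $w\le\sqrt S$. Combining $F_{\mathbf X}(\hat\theta_A)\ge F_{\mathbf X}(\theta_A)$ with (9) and (12) gives

$$|\hat\theta_A-\theta_A|\le6\sigma w/(\gamma\sqrt S).$$

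It therefore suffices to bound $(\tilde\theta-\theta_A)^2-B$, and we may assume $h=\tilde\theta-\theta\ne0$.

By the definition of $\tilde\theta$ and (5),

$$\|Q_{\tilde\theta}\boldsymbol\mu\|\le\|Q_\theta\mathbf X\|+w\le2w.$$

Since $\Delta|J|<2\pi$, we have $|\sin(\Delta h/2)|\ge c|h|$. By (3), both $s_r(h)$ and $s_t(h)$ are then at least $c|h|$. Lemma 1 provides a matrix

$$\mathbf Y=c_+\bar{\mathbf A}(\theta,\tilde\theta)+c_-\mathbf A^-,\qquad\|\boldsymbol\mu-\mathbf Y\|\le Cw/|h|,$$

where $\mathbf A^-=\mathbf a_r(\theta)\mathbf a_t^T(\tilde\theta)-\mathbf a_r(\tilde\theta)\mathbf a_t^T(\theta)$.

We next use reciprocity. Number the antennas so that $x_1=y_1$ and $x_2=y_2$ are the shared positions, and let $\Lambda(\mathbf Z)=Z_{12}-Z_{21}$. By (2), $\Lambda$ vanishes on $\boldsymbol\mu$ and on $\bar{\mathbf A}(\theta,\tilde\theta)$. In contrast,

$$|\Lambda(\mathbf A^-)|=\frac{4|\sin(\Delta h/2)|}{\sqrt{M_rM_t}}\ge c|h|,\qquad\|\mathbf A^-\|\le(\sigma_r+\sigma_t)|h|.$$

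Hence $\|c_-\mathbf A^-\|\le C|\Lambda(\mathbf Y-\boldsymbol\mu)|\le Cw/|h|$. The orthogonal projection $\boldsymbol\nu$ of $\boldsymbol\mu$ onto $\mathbb C\bar{\mathbf A}(\theta,\tilde\theta)$ thus satisfies

$$\|\boldsymbol\nu\|\le\sqrt S,\qquad\|\boldsymbol\mu-\boldsymbol\nu\|\le Cw/|h|.$$

The reflection $u\mapsto\theta+\tilde\theta-u$ conjugates

$$\langle\mathbf A(u),\bar{\mathbf A}(\theta,\tilde\theta)\rangle=f_r(\tilde\theta-u)f_t(\theta-u)+f_r(\theta-u)f_t(\tilde\theta-u).$$

So $F_{\boldsymbol\nu}(u')=F_{\boldsymbol\nu}(\theta_A)$ at $u'=\theta+\tilde\theta-\theta_A$. This point lies in the enlarged gate, and hence in $\Theta$. By (9) and (12),

$$\gamma S(u'-\theta_A)^2\le4\sigma\sqrt S\,\|\boldsymbol\mu-\boldsymbol\nu\|\,|u'-\theta_A|.$$

The factor $|h|$ now cancels:

$$|(\tilde\theta-\theta_A)^2-B|=|h|\,|u'-\theta_A|\le Cw/(\gamma\sqrt S).\qquad∎$$

For the other two parts, let $\psi$ be the center of $J$. The function $F_{\mathbf A(\psi)}$ has a unique maximum at $\psi$, with second derivative $-2\sigma^2$. As $\mathbf Y\to\mathbf A(\psi)$, $F_{\mathbf Y}$ converges to it in $C^2(\Theta)$. Thus all echoes sufficiently close to $\mathbf A(\psi)$, and their nonzero multiples, satisfy (9) with a common $\gamma>0$. Their maximizers tend to $\psi$.

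*Proof of (b).* Compare the multipath-free echo $\boldsymbol\mu_0=\sqrt S\mathbf A(\psi)$ with the echo $\boldsymbol\mu_1$ obtained from (8) by taking $v=S^{-1/4}$ and rescaling to energy $S$. For large $S$, both scenes belong to the class, and $\|\boldsymbol\mu_1-\boldsymbol\mu_0\|\le2\sigma_r\sigma_t$. Their bias terms are $0$ and $B_1\sim S^{-1/2}$. If $p_0,p_1$ are the two densities, every estimator $\check B$ satisfies

$$\mathbb E_0|\check B|+\mathbb E_1|\check B-B_1|\ge B_1\int\min(p_0,p_1)\ge2B_1\Phi(-\sqrt2\sigma_r\sigma_t).\qquad∎$$

*Proof of (c).* Let $\theta_1=\psi$, $\theta_2=\psi+v$ with small $v\ne0$, and $\boldsymbol\mu=\mathbf a_r(\theta_1)\mathbf a_t^T(\theta_2)$. Let $y_0$ be the shared position, or $0$ if there is none. In (2), prescribe

$$\alpha_d=e^{jy_0v},\qquad H(x_m)=0,\qquad H(y_n)=e^{jy_nv}-\alpha_d.$$

These values agree at the shared position, so they realize $\boldsymbol\mu$ with the target at $\theta_1$. Exchanging the roles of the arrays realizes it with the target at $\theta_2$. Both scenes belong to the class for small $v$.

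Here $F_{\boldsymbol\mu}(u)=|f_r(\theta_1-u)f_t(\theta_2-u)|^2$. Its logarithmic derivative vanishes at $\theta_A$, which gives

$$\sigma_r^2(\theta_A-\theta_1)=(1+o(1))\,\sigma_t^2(\theta_2-\theta_A)\qquad(v\to0).$$

The two bias terms are therefore nonzero, and their ratio tends to $\sigma_t^4/\sigma_r^4\ne1$. ∎

## Appendix B: Proof of Theorem 3

*(a)* At $u=\theta$, the variables $g,\mathbf c,\mathbf r$ are almost surely nonzero functions of $\mathbf X-Q_\theta\mathbf X$. They are therefore independent of $Q_\theta\mathbf X=Q_\theta\mathbf W$. The unit matrix $\mathbf U$ lies in the range of $Q_\theta$. Conditionally on $\mathbf U$, the pair $(T(\theta),\sqrt2\|Q_\theta\mathbf X\|)$ has the law of $(\xi_1,\|\boldsymbol\xi\|)$.

*(b)* Let $\boldsymbol\mu=\alpha\mathbf A(\theta)$ with $|\alpha|^2=S$. The echo $\boldsymbol\mu_u=\alpha(\bar{\mathbf A}(u,\theta)-\mathbf A(u))$ has its target at $u$, so $\Pr_{\boldsymbol\mu_u}(u\in\mathcal C)\ge1-\epsilon$. The Neyman–Pearson lemma and (8) give

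$$\Pr\nolimits_{\boldsymbol\mu}(u\in\mathcal C)\ge\Phi(z-\sqrt2\|\boldsymbol\mu-\boldsymbol\mu_u\|)\ge\Phi\big(z-(u-\theta)^2/\tau^2\big).$$

Integration over $u$ proves (10).

*(c)* In any scene, $u\in\mathcal C_q$ implies $\|Q_u\boldsymbol\mu\|\le q+\|\mathbf W\|$. Markov's inequality gives

$$\Pr(u\in\mathcal C_q)\le\frac{C_q}{1+\|Q_u\boldsymbol\mu\|^2},\qquad C_q=1+\mathbb E(q+\|\mathbf W\|)^2.\tag{13}$$

Suppose $\boldsymbol\mu/\sqrt S$ is fixed and $u\mapsto Q_u\boldsymbol\mu$ has only simple zeros in a compact set. Then the integral of (13) over that set is $O(S^{-1/2})$.

Without multipath, $\|Q_u\boldsymbol\mu\|=\sqrt S\,d(u-\theta)$, and every zero other than $\theta$ is simple. Indeed, if $s_r(b)=0$ with $b\ne0$, then $s_t(b)>0$ by (4), and $s_r(b+h)=s_r(h)\sim\sigma_r|h|$. The same holds with the arrays exchanged. Directions outside a fixed small neighborhood of $\theta$ therefore contribute $o(\tau)$.

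Inside that neighborhood, put $u=\theta+\tau t$. Then (13) is bounded by the integrable function $C_q/(1+ct^4)$.

Fix $t\ne0$. The means of $g,\mathbf c,\mathbf r$ are

$$g_0=\alpha f_rf_t,\qquad\mathbf c_0=\alpha f_t\mathbf P_r(u)\mathbf a_r(\theta),\qquad\mathbf r_0=\alpha f_r\mathbf P_t(u)\mathbf a_t(\theta),$$

with the patterns evaluated at $\theta-u$. They satisfy $\mathbf c_0\mathbf r_0^T/g_0=Q_u\boldsymbol\mu$. Their norms have orders $S^{1/2},S^{1/4},S^{1/4}$, while the noise in each is at most $\|\mathbf W\|$. Hence $\mathbf U-Q_u\boldsymbol\mu/\|Q_u\boldsymbol\mu\|\to\mathbf 0$ in probability.

Since $\sqrt2\|Q_u\boldsymbol\mu\|\to t^2$, the statistic $T(u)$ converges in law to $\mathcal N(t^2,1)$. Thus $\limsup\Pr(u\in\mathcal C_q)\le\Phi(z_q-t^2)$, and the reverse Fatou lemma proves (c).

Finally, the right side of (10) is $(1+o(1))K(z)\tau$, and $K(z_q)\to K(z)$ as $q\to\infty$. This proves (11). ∎

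## Appendix C: Proof of Theorem 4

Under the spacing condition, any three steering vectors of either array at points of $J$ are linearly independent, with derivatives used at repeated points. To see this, restrict them to the three equally spaced elements. Up to an invertible triangular transformation, they form a confluent Vandermonde matrix in $e^{j\Delta u}$, where $\Delta$ is the spacing.

**Lemma 2.** *For $\mathbf Y\ne\mathbf 0$, the function $u\mapsto Q_u\mathbf Y$ has at most two zeros in $J$, counted with multiplicity.*

*Proof.* Suppose there are three. Replace $\mathbf a_r,\mathbf a_t$ by their quadratic Hermite interpolants at these points. The projection $\mathbf I-\mathbf a\mathbf a^H/\|\mathbf a\|^2$ is smooth in $\mathbf a\ne\mathbf 0$, so the three zeros persist.

By the independence just noted, the interpolants have the form $\mathbf G_r(1,u,u^2,0,\dots,0)^T$ and $\mathbf G_t(1,u,u^2,0,\dots,0)^T$, with $\mathbf G_r,\mathbf G_t$ invertible. Write $\mathbf Y=\mathbf G_r\mathbf Z\mathbf G_t^T$, and index coordinates from zero. Choose $\boldsymbol\lambda(u)$ and $\boldsymbol\lambda'(u)$ among

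$$\mathbf e_1-u\mathbf e_0,\qquad\mathbf e_2-u\mathbf e_1,\qquad\mathbf e_k\quad(k\ge3),$$

where the $\mathbf e_k$ are coordinate vectors.

The rows $\boldsymbol\lambda^T\mathbf G_r^{-1}$ and $\boldsymbol\lambda'^T\mathbf G_t^{-1}$ annihilate the interpolants, so the corresponding projections leave them unchanged. Consequently, $\boldsymbol\lambda^T\mathbf Z\boldsymbol\lambda'$ has the three zeros. It is a polynomial of degree at most two, so it vanishes identically.

The constant coefficients give $Z_{mn}=0$ for $m,n\ge1$. The leading coefficients give $Z_{mn}=0$ for $m,n\ne2$. Only $Z_{02}$ and $Z_{20}$ remain. The coefficient of $u$ in $(\mathbf e_1-u\mathbf e_0)^T\mathbf Z(\mathbf e_2-u\mathbf e_1)$ is $-Z_{11}-Z_{02}$, so $Z_{02}=0$. Likewise $Z_{20}=0$. Thus $\mathbf Y=\mathbf 0$, a contradiction. ∎

*(a)* Let $\mathbf R(u)=Q_u\mathbf X$. The sum of divided-difference norms

$$\|\mathbf R[u_0]\|+\|\mathbf R[u_0,u_1]\|+\|\mathbf R[u_0,u_1,u_2]\|$$

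is continuous in $\mathbf X$ and in the nodes, including coincident nodes. By Lemma 2, compactness, and homogeneity, it is at least $c\|\mathbf X\|$.

If $u_0<u_1<u_2$ lie in $\mathcal C_q\cap J$ with least gap $\delta$, the same sum is at most $q(1+2/\delta+2/\delta^2)\le Cq/\delta^2$. Hence $\delta\le\delta_0=C\sqrt{q/\|\mathbf X\|}$. A maximal subset of $\mathcal C_q\cap J$ with gaps exceeding $\delta_0$ therefore has at most two points. The intervals of radius $\delta_0$ about them cover the set.

*(b)* Let $\mathbf c_0,\mathbf r_0$ be the means of $\mathbf c,\mathbf r$ at $u=\theta$. Differentiation gives

$$\frac{d}{du}Q_u\boldsymbol\mu\Big|_{u=\theta}=-\dot{\mathbf a}_r\mathbf r_0^T-\mathbf c_0\dot{\mathbf a}_t^T.$$

Here $\mathbf c_0=\alpha_1\mathbf P_r(\theta)\mathbf a_r(\psi_1)$ is not a multiple of $\dot{\mathbf a}_r(\theta)$, by linear independence. So $\theta$ is a simple zero. By Lemma 2, any other zero in $J$ is also simple. Integrating (13) over $J$ completes the proof. ∎

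## Appendix D: Proof of Proposition 1

We use Long's classification [13], the finite version of a theorem of de Bruijn. Suppose two sets of nonnegative integers have direct sum $\{0,\dots,N-1\}$. Then there are integers $1=P_0<P_1<\dots<P_n=N$, each dividing the next, with the following property. One set is the sum of the digit sets $P_{i-1}\{0,\dots,P_i/P_{i-1}-1\}$ over odd $i$, and the other is their sum over even $i$.

Variances add under direct sums, and the $i$th digit set has variance $(P_i^2-P_{i-1}^2)/12$. Let the array containing the top digit have $M'$ elements, and let the other have $M$. The top radix $m=N/P_{n-1}\ge2$ divides $M'$. The first array has variance at least $(3N^2/4)/12$. If the second has variance $V'/12$, then $V'<N^2/4$. In particular, $\sigma_r\ne\sigma_t$, and

$$144\sigma_r^2\sigma_t^2=V'(N^2-1-V')$$

is increasing in $V'$ over the possible range.

The lower digits of the first array form $M'/m$ distinct integers, with variance at least $((M'/m)^2-1)/12$. Their direct sum with the second array is $\{0,\dots,N/m-1\}$. Therefore

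$$V'\le(N/m)^2-(M'/m)^2=(M'/m)^2(M^2-1).$$

This is largest for $m=p(M')$, and the stated arrays attain equality. ∎

## Appendix E: Proof of Proposition 2

*(a)* Put $\beta=\|\mathbf P_r(\theta)\mathbf v_r\|\,\|\mathbf P_t(\theta)\mathbf v_t\|$. Then $\|Q_\theta\boldsymbol\mu\|=|\alpha_d\eta|\beta$, and

$$\boldsymbol\mu=\alpha_d[\mathbf a_r(\theta)\ \ \mathbf v_r]\begin{pmatrix}1&1\\1&\eta\end{pmatrix}[\mathbf a_t(\theta)\ \ \mathbf v_t]^T.$$

Taking Gram determinants shows that the two largest singular values of $\boldsymbol\mu$ have product $|\alpha_d|^2|1-\eta|\beta$. The first is at most $\sqrt S$. The second is at most $\sqrt D$, because the multipath-free fit has rank at most one. Thus $|\alpha_d|^2|1-\eta|\beta\le S\sqrt\kappa$. Substitution in (7) proves the claim.

*(b)* It suffices to treat small $\kappa$. The echo factors as $\alpha_d(\mathbf a_r(\theta)+\mathbf v_r)(\mathbf a_t(\theta)+\mathbf v_t)^T$. Hence the squared sine of the angle between $\mathbf a_r(\theta)+\mathbf v_r$ and $\mathbf a_r(\theta_A)$ is at most $\kappa$. The entrywise ratios of these vectors therefore equal a common nonzero number times $1+O(\sqrt\kappa)$.

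On the three equally spaced elements, the ratios are proportional to $\zeta_1^k+\rho\zeta_2^k$ for $k=0,1,2$. Here $\zeta_1=e^{j\Delta(\theta-\theta_A)}$, $\zeta_2=e^{j\Delta(\psi_1-\theta_A)}$, and $|\rho|=|\rho_1|\le1$. The successive differences $m_k=(\zeta_1-1)^k+\rho(\zeta_2-1)^k$ thus satisfy $m_1/m_0=O(\sqrt\kappa)$ and $m_2/m_0=O(\sqrt\kappa)$. Moreover,

$$\big((\zeta_1-1)m_0-m_1\big)^2=\rho^2(\zeta_1-\zeta_2)^2=\rho(m_0m_2-m_1^2).$$

Dividing by $m_0^2$ gives $|\zeta_1-1|^2=O(\sqrt\kappa)$.

*(c)* For $\eta=1$, we have $\mu_{mn}=\alpha_dA_{mn}(\theta)(1+H(x_m))(1+H(y_n))$, where $H$ is formed as in (2) with coefficients $\rho_l$. Given $u\in\Theta$, prescribe $H(x)=e^{jx(u-\theta)}-1$ at every antenna position. Then $\boldsymbol\mu=\alpha_d\mathbf A(u)$. ∎
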